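# A Short Proof of the Uniform Boundedness of Cholesky Factors in Interior Point Methods for Convex Quadratic Programs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper concerns the linear systems that an interior point method (IPM) solves when it is applied to the convex quadratic program (QP)

$$(P)\qquad \begin{array}{ll}\min & \frac12 x^TQx+c^Tx\\ \text{s.t.} & Ax=b,\\ & 0\le x\le u,\end{array}$$

where $A\in\mathbf R^{m\times n}$ and $Q\in\mathbf R^{n\times n}$ is symmetric positive semidefinite. Each iteration requires a Cholesky factorization

$$A(Q+D^2)^{-1}A^T=L\Lambda L^T,$$

in which $L$ is unit lower triangular, $\Lambda$ is diagonal, and $D$ is a positive diagonal matrix that changes from one iteration to the next. Goldfarb and Scheinberg [4, Theorem 3.3] showed that, for fixed $Q$ and fixed $A$ of rank $m$, the factor $L$ is bounded independently of $D$. We give a short, self-contained proof of this theorem.

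The proof in [4] is a reduction to the corresponding theorem for linear programming (LP), which is quoted from [3]. It factors $Q$, completes $A$ to a nonsingular matrix, inverts the enlarged normal equations matrix and reverses the order of its rows and columns. After applying the LP theorem, it returns to $L$ by means of a lemma on inverses of triangular matrices. Our proof needs none of these steps, and it contains the LP theorem as a special case. We write each column of $L$ as $Aw$, and show that an unbounded sequence of vectors $w$ would make a positive quantity equal to zero.

The second half of this argument has its origin in weighted least squares. Dikin [1], Stewart [5] and Todd [6] proved that the weighted projections onto a fixed subspace are bounded over all positive diagonal weights. Our treatment of $D$, which compares the signs of a convergent sequence of vectors with those of its limit, is Stewart's. In [2] Forsgren and Sporre extended the bound on projections to nonnegative combinations of fixed positive semidefinite matrices. By passing to the complementary subspace they also treated the inverse weights that occur in convex QP. Once the formula for $w$ is known, its boundedness could be deduced from their results. What we add is the link between $L$ and $w$, and the observation that the sign argument applies directly to $Q+D^2$, with no factorization of $Q$ and no passage between complementary projections. Like the theorem in [4], our result asserts that a bound exists and does not give its value.

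Section 2 fixes notation for the normal equations. Section 3 contains the whole proof. In Section 4 we recover the bound of [4] on the factor produced by a rank-one update.

## 2 The Normal Equations for Convex QPs

A primal-dual IPM for $(P)$ keeps $0<x<u$ and maintains positive multipliers $s$ and $\xi$ for the lower and upper bounds. Block elimination reduces its Newton system to one with the coefficient matrix

$$M\equiv AF^{-1}A^T,\qquad F\equiv Q+D^2, \tag{1}$$

where $D=\mathrm{diag}(d_1,\dots,d_n)$ and $d_i^2=s_i/x_i+\xi_i/(u_i-x_i)$. As the barrier parameter $\mu$ tends to zero, some $d_i$ may tend to zero and others to infinity. We assume only that all $d_i>0$, so that $F$ is positive definite.

We write $M=L\Lambda L^T$ with $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$, and denote the $j$-th coordinate vector by $e_j$. If $A$ has rank $m$, as is assumed in [4], this factorization is unique and every $\lambda_j$ is positive. Our proof does not need the rank assumption. If some $\lambda_j=0$, the $j$-th column of $L$ has no effect on the product $L\Lambda L^T$, and we adopt the usual convention that it equals $e_j$.

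## 3 A Uniform Bound on the Cholesky Factor $L$

Throughout this section $A$ and $Q$ are fixed. Our goal is to prove that

$$\sup\{\|L\|:\ L\Lambda L^T=A(Q+D^2)^{-1}A^T,\ D\text{ positive diagonal}\}<\infty .$$

We do this one column at a time. Fix $j$ and let $A_j$ consist of the first $j$ rows of $A$. We need only consider those $D$ for which $\lambda_j>0$. Define

$$y\equiv\lambda_j^{-1}L^{-T}e_j,\qquad w\equiv F^{-1}A^Ty .$$

Then

$$Aw=My=\lambda_j^{-1}L\Lambda e_j=Le_j, \tag{2}$$

so it suffices to bound $w$. Since $L$ is unit lower triangular, the first $j$ rows of (2) read

$$A_jw=(0,\dots,0,1)^T. \tag{3}$$

Since $L^{-T}$ is upper triangular, $y_i=0$ for $i>j$, and therefore

$$z^TFw=(Az)^Ty=0\quad\text{whenever } A_jz=0. \tag{4}$$

Suppose that $w$ is unbounded. Then there are positive diagonal matrices $D_k=\mathrm{diag}(d_{k1},\dots,d_{kn})$ whose vectors $w^k$ satisfy $\|w^k\|\to\infty$. After passing to a subsequence, the unit vectors $z^k\equiv w^k/\|w^k\|$ converge to some $z\ne0$. Dividing (3) by $\|w^k\|$ and taking the limit gives $A_jz=0$. Hence, by (4),

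$$z^TQz^k+\sum_{i:\,z_i\neq0}d_{ki}^2\,z_iz^k_i=0\quad\text{for every }k. \tag{5}$$

If $Qz=0$, the first term in (5) is zero for every $k$. If $Qz\neq0$, it tends to $z^TQz$, which is positive because $Q$ is positive semidefinite. In both cases it is nonnegative for large $k$. The sum in (5) is nonempty, and each of its terms is positive for large $k$ because $z_iz_i^k\to z_i^2>0$. Thus the left-hand side of (5) is positive for large $k$, which is a contradiction.

Therefore $w$ is bounded, and by (2) so is the $j$-th column of $L$. As $j$ was arbitrary, we have proved the theorem of Goldfarb and Scheinberg.

**Theorem 3.1** *For every $A\in\mathbf R^{m\times n}$ and every symmetric positive semidefinite $Q\in\mathbf R^{n\times n}$ there is a constant $C$ with the following property. For every positive diagonal matrix $D$, the unit lower triangular factor in $A(Q+D^2)^{-1}A^T=L\Lambda L^T$ satisfies $\|L\|\le C$. (If $A$ has rank less than $m$, columns with zero pivots are chosen as in Section 2.) In particular, $L$ remains bounded as $\mu\to0$, however $D$ depends on $\mu$.*

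Taking $Q=0$ and replacing $D$ by $D^{-1}$ gives the LP theorem of [3] for the matrices $AD^2A^T$.

The same proof applies to $F=t_1Q_1+\dots+t_pQ_p$, where the $t_r$ are arbitrary positive weights and the $Q_r$ are fixed symmetric positive semidefinite matrices with a positive definite sum. Indeed, (2)–(4) are unchanged. Each $z^TQ_rz^k$ is zero for all $k$ if $Q_rz=0$ and is positive for large $k$ otherwise, and the second case occurs for at least one $r$.

The dependence of $C$ on $Q$ cannot be removed, even when $\|Q\|$ is bounded.

**Example 3.2** Let $A$ be the $2\times2$ identity matrix and let $Q=vv^T$, where $v=(1,\epsilon)^T$ and $0<\epsilon\le1$. Then

$$L_{21}=\frac{M_{21}}{M_{11}}=-\frac{\epsilon}{\epsilon^2+d_2^2},$$

so the supremum of $|L_{21}|$ over all $D$ is $1/\epsilon$.

## 4 Rank-one updates

The product-form Cholesky method of [4] accounts for a term $vv^T$ added to $Q$ by multiplying $L$ by a second unit lower triangular matrix $\tilde L$. The bound on $\tilde L$ in [4, Theorem 4.2] follows from Theorem 3.1 in the same way as it does there. We include the deduction for completeness.

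**Theorem 4.1** *Fix $A\in\mathbf R^{m\times n}$ of rank $m$, a symmetric positive semidefinite $Q\in\mathbf R^{n\times n}$ and $v\in\mathbf R^n$. Let $L$ and $L\tilde L$ be the unit lower triangular Cholesky factors of $A(Q+D^2)^{-1}A^T$ and $A(Q+vv^T+D^2)^{-1}A^T$, respectively. Then $L^{-1}$ and $\tilde L$ are bounded over all positive diagonal matrices $D$.*

**Proof.** Theorem 3.1, applied to $Q$ and to $Q+vv^T$, shows that $L$ and $L\tilde L$ are bounded. Since $\det L=1$, the entries of $L^{-1}$ are cofactors of $L$ and are therefore bounded. Hence $\tilde L=L^{-1}(L\tilde L)$ is bounded. □
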